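# Understanding the Privacy of Iterate Averaging: Tight Bounds for Noisy Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Privately trained models are often released as an exponential moving average (EMA) or another weighted average of the iterates. The last iterate of noisy gradient descent has a privacy loss that stays bounded as training continues, provided the losses are strongly convex, or convex on a bounded domain. Altschuler and Talwar (2022) asked whether averaged iterates have similar guarantees. We answer this question in both settings. (i) For strongly convex losses, we determine the worst-case Gaussian differential privacy of every average with nondecreasing weights, exactly at the standard learning rate and up to absolute constants at all smaller ones. The privacy loss of EMA is bounded, but it exceeds that of tail averaging by a factor logarithmic in the condition number. (ii) For convex losses on bounded domains, every average with nonzero weights, including EMA, is in the worst case exactly as revealing as the whole trajectory. Output noise of any positive scale $\nu$ makes the privacy loss of EMA bounded again, and we find its exact asymptotics as $\nu\to0$.

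## 1 Introduction

Noisy gradient descent and its mini-batch version are the standard algorithms for differentially private learning. Their usual analysis composes the costs of all $T$ iterations, as if every iterate were published. When only the last iterate is published, this can be very pessimistic. The privacy loss stops growing for smooth strongly convex losses (Chourasia et al., 2021; Ye and Shokri, 2022), and for smooth convex losses on a bounded domain (Altschuler and Talwar, 2022). In the strongly convex case, Bok et al. (2024) found its exact value.

However, the published model is frequently an average. Classical convergence guarantees concern averaged iterates, and EMA and tail averaging improve the accuracy of private training in practice (De et al., 2022; Shejwalkar et al., 2022). Feldman et al. (2020) showed by example that averaging over $\Omega(T)$ iterates can be much less private than the last iterate. Altschuler and Talwar (2022) listed the privacy of the average iterate as an open direction.

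EMA is the most delicate case. It forgets old iterates geometrically, which suggests a bounded privacy loss. Yet it gives every iterate a positive weight, so it cannot be computed from a short suffix of the trajectory. To our knowledge, composition is the only general guarantee available for it.

We measure privacy by the *effective number of iterations* $N$: the output is as private as $N$ published iterates. Table 1 lists our bounds for the common schemes.

**Table 1.** Worst-case effective number of iterations $N$. The losses are $M$-smooth and, in the middle column, $m$-strongly convex. The learning rate is $\eta$, and $K=1/(\eta m)$, $\kappa=M/m$. The domain has diameter at most $D$, and $s$ is the sensitivity of one update. The first row is known (Altschuler and Talwar, 2022; Bok et al., 2024).

| Output | Strongly convex | Convex with projections |
|---|---|---|
| Last iterate | $\Theta(\min\{T,K\})$ | $O(\min\{T,\lceil D/s\rceil\})$ |
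| Uniform average | $\Theta(T)$ | exactly $T$ |
| Average of the last $W$ iterates | $\Theta(\min\{T,K+W\})$ | between $W$ and $W+4\lceil D/s\rceil$ |
| EMA with decay $\alpha=1-1/W$ | $\Theta(\min\{T,K+W\log(e\kappa)\})$ | exactly $T$ |

We make three contributions.

- **A formula for monotone averages.** For strongly convex losses and $\eta=1/M$, we identify the optimal privacy curve of every average with nondecreasing weights. For every $\eta\le1/M$, we give a closed form that is tight up to absolute constants. Quadratic losses, which are the worst case for the last iterate, are not the worst case for EMA.
- **An impossibility result under projections, and a remedy.** In the setting of Altschuler and Talwar (2022), composition cannot be improved at all for any average with nonzero weights, even for linear losses. Adding Gaussian noise of scale $\nu$ to an EMA gives $\sup_T N\sim\log(1/\nu)/\log(1/\alpha)$ as $\nu\to0$.
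- **Mini-batches.** The closed form and the impossibility result extend to the Rényi privacy of noisy SGD, up to constants and, for the closed form, the cost of one additional epoch.

**Notations.** We write $[T]=\{1,\dots,T\}$ and $(a)_+=\max\{a,0\}$. Norms are Euclidean and logarithms are natural. $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$. $G$ is a standard normal variable with distribution function $\Phi$. The letter $C$ and the notations $O(\cdot)$, $\Omega(\cdot)$, $\Theta(\cdot)$ stand for absolute constants.

## 2 Related Work

**Privacy of the last iterate.** Feldman et al. (2018) introduced privacy amplification by iteration, and Balle et al. (2019) sharpened it for strict contractions. The result closest to our Theorem 4.1 is the exact last-iterate bound of Bok et al. (2024), which corresponds to the weights $(0,\dots,0,1)$.

Like these works, our upper bounds compare two runs by shifting the noise of one of them. This device goes back to coupling by change of measure (Arnaudon et al., 2006). Couplings that match a process together with its time integral are used for degenerate diffusions (Guillin and Wang, 2012). What we add is the optimal choice of shifts for a prescribed weight sequence. Annamalai (2024) showed that non-convex losses can encode the history of training in the last iterate. In our Theorem 4.3 the losses are linear and the last iterate is private, and it is the average that records the history.

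**Averaged iterates.** Feldman et al. (2020, Section 6) use time-varying contractions to construct a noisy iteration whose last iterate is private and whose uniform average is not. They note that the example extends to suffixes of length $\Omega(T)$. It does not address schemes with a fixed memory, such as EMA. Our lower bound for strongly convex losses also varies the contraction over time, but realizes every admissible sequence of contractions with one fixed loss.

Li and Gu (2025) gave a telescoping decomposition of the second moment of a general weighted average of SGD iterates in linear regression. Our identity (3) is a pathwise form of it with time-varying curvature.

## 3 Preliminaries

### 3.1 Noisy Gradient Descent with Averaging

A dataset is a tuple $S=(f_1,\dots,f_n)$ of differentiable losses on $\mathbb R^d$, drawn from a family $\mathcal F$. Two datasets are adjacent if they differ in one entry. Let $F=\frac1n\sum_i f_i$, let $\mathcal C$ be closed and convex, and let $x_0\in\mathcal C$ be public. The algorithm computes

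$$x_t=\Pi_{\mathcal C}\big(x_{t-1}-\eta(\nabla F(x_{t-1})+Z_t)\big),\qquad Z_t\overset{\text{iid}}{\sim}\mathcal N(0,\sigma^2I),\tag{1}$$

and releases only $\bar x=\sum_{t=1}^Tw_tx_t$, where the weights are public.

Tail averaging puts weight $1/W$ on each of the last $W$ iterates. EMA is the recursion $\bar x_t=\alpha\bar x_{t-1}+(1-\alpha)x_t$ with $\alpha\in(0,1)$. After the public multiple of $x_0$ is subtracted, it has weights $w_t=(1-\alpha)\alpha^{T-t}$. Rescaling $w$ does not change the privacy of $\bar x$.

### 3.2 Assumptions

The first assumption holds throughout.

**Assumption 3.1 (Gradient sensitivity).** $\|\nabla f(x)-\nabla\tilde f(x)\|\le L$ for all $f,\tilde f\in\mathcal F$ and all $x$.

We set $s=\eta L/n$, $\tau=\eta\sigma$ and $\mu_0=s/\tau=L/(n\sigma)$. The next two assumptions describe our two settings.

**Assumption 3.2 (Strongly convex setting).** $\mathcal C=\mathbb R^d$, every loss is $m$-strongly convex and $M$-smooth, and $\eta\le1/M$.

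In this setting we write

$$\underline\rho=1-\eta M,\qquad\bar\rho=1-\eta m,\qquad K=1/(\eta m),\qquad\kappa=M/m.$$

**Assumption 3.3 (Projected setting).** $\mathcal C$ has diameter at most $D$, every loss is convex and $M$-smooth, and $\eta\le2/M$.

The last assumption covers the last iterate, uniform and tail averaging, polynomially increasing weights, and EMA.

**Assumption 3.4 (Monotone weights).** $0\le w_1\le\dots\le w_T$ and $w_T>0$.

### 3.3 Privacy

The trade-off function of two distributions maps each type I error to the smallest type II error of a test between them. Let $G_\mu$ be the trade-off function of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. An algorithm is $\mu$-GDP (Gaussian differentially private) if its outputs on any adjacent datasets have trade-off function at least $G_\mu$ (Dong et al., 2022). The whole trajectory of (1) is $\mu_0\sqrt T$-GDP.

Let $N_{\rm sc}(w)$ be the smallest $N$ such that $\bar x$ is $\mu_0\sqrt N$-GDP for every dimension, initialization and loss family allowed by Assumption 3.2. Define $N_{\rm proj}(w)$ in the same way under Assumption 3.3, where the worst case also ranges over $\mathcal C$. Both are at most $T$.

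## 4 Main Results

### 4.1 Upper and Lower Bounds for Strongly Convex Losses

Given slopes $\rho_1,\dots,\rho_T\in[\underline\rho,\bar\rho]$, define the *influence vector* $g\in\mathbb R^T$ by

$$g_{T+1}=0,\qquad g_t=w_t+\rho_tg_{t+1}.\tag{2}$$

For nonnegative weights, the influence vectors form the polytope

$$\mathcal G=\{g:\ w_t+\underline\rho\,g_{t+1}\le g_t\le w_t+\bar\rho\,g_{t+1}\text{ for all }t\in[T]\}.$$

Let

$$\Gamma(w)=\max_{g\in\mathcal G}\frac{(\sum_tg_t)^2}{\sum_tg_t^2}.$$

**Theorem 4.1 (Exact privacy).** Under Assumptions 3.2 and 3.4, $N_{\rm sc}(w)\ge\Gamma(w)$. If $\eta=1/M$, then

$$N_{\rm sc}(w)=\Gamma(w),$$

and $G_{\mu_0\sqrt{\Gamma(w)}}$ is the pointwise infimum of the trade-off functions of all instances.

The proof is in Appendix B.1. Because the whole curve is optimal, so are the $(\varepsilon,\delta)$ guarantees derived from it. The number $\Gamma(w)$ is the squared length of the projection of the all-ones vector onto the cone generated by $\mathcal G$, so a convex quadratic program computes it.

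An $M$-smooth loss is also $(1/\eta)$-smooth. Hence taking $\underline\rho=0$ gives a valid guarantee for every $\eta\le1/M$. The next theorem captures the further gain from a smaller learning rate. Let $\underline g_t=\sum_{j\ge t}w_j\underline\rho^{\,j-t}$, and define

$$A_k=\sum_{t\le T-k}w_t,\qquad Q_k=\sum_{t>T-k}\underline g_t^2,\qquad k^*=\min\{k\in[T]:K^2A_k^2\le kQ_k\}.$$

The minimum exists because $A_T=0$.

**Theorem 4.2 (Closed form).** Under Assumptions 3.2 and 3.4,

$$\tfrac1{40}\min\{T,K+k^*\}\le\Gamma(w)\le N_{\rm sc}(w)\le18\min\{T,K+k^*\}.$$

The proof is in Appendix B.2. The term $K$ is the memory of the optimizer, and the cutoff $k^*$ is the memory of the average. Iterates older than $k$ steps can move the output by $sKA_k$, while the last $k$ steps supply noise of variance about $\tau^2Q_k$. At $k=k^*$, hiding the old iterates in this noise costs no more than publishing the recent ones.

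### 4.2 Upper and Lower Bounds with Projections

**Theorem 4.3 (No amplification).** Under Assumption 3.3, every $w\in\mathbb R^T$ satisfies

$$N_{\rm proj}(w)\ge|\{t:w_t\ne0\}|.$$

This holds even for $L$-Lipschitz linear losses. In particular, $N_{\rm proj}(w)=T$ for the uniform average and for EMA with any $\alpha\in(0,1)$.

The last iterate has $N_{\rm proj}=O(\lceil D/s\rceil)$ for all $T$. Theorem 4.3 rules out any such bound for EMA, however small $\alpha$ is. A little output noise restores one. Let $N_{\rm proj}(w,\nu)$ be the effective number of iterations of $\bar x+\mathcal N(0,\nu^2I)$.

**Theorem 4.4 (Output noise).** Under Assumption 3.3, for nonnegative weights, $\nu\ge0$ and $0\le k\le T$,

$$N_{\rm proj}(w,\nu)\le4\lceil D/s\rceil+k+\Big(\frac{DA_k}{\mu_0\nu}\Big)^2,$$

with the convention $0/0=0$. For EMA and $\nu>0$, this gives

$$\sup_TN_{\rm proj}(w,\nu)\le4\lceil D/s\rceil+\frac{\big(\log\frac{D}{\mu_0\nu}\big)_+}{\log(1/\alpha)}+2.$$

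The dependence on $\nu$ is optimal, including the constant. As $\nu\to0$ with all other parameters fixed,

$$\sup_TN_{\rm proj}(w,\nu)=(1+o(1))\frac{\log(1/\nu)}{\log(1/\alpha)}.$$

Both theorems are proved in Appendix B.3. The added noise changes an $L$-Lipschitz objective by at most $L\nu\sqrt d$ in expectation, so a polynomially small $\nu$ is enough for most purposes.

### 4.3 Discussion of the Hard Instances

Our bounds are uniform over initializations, dimensions and constraint sets, as the last-iterate bounds are, and the lower bounds use this freedom. The instance for Theorem 4.1 is one-dimensional but starts far from the minimizer. The instance for Theorem 4.3 is a small simplex whose dimension grows with $T$. Better bounds may hold for a warm start or a particular set $\mathcal C$. Such a bound would have to use more than the diameter, since Theorem 4.3 also holds on the product of any closed convex set with our arbitrarily small simplex.

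## 5 Comparing the Averaging Schemes

We now evaluate the strongly convex bounds. The proofs are in Appendix C.

**Corollary 5.1.** Under Assumption 3.2, the average of the last $W\le T$ iterates has $N_{\rm sc}=\Theta(\min\{T,K+W\})$. EMA with $W=1/(1-\alpha)$ has $N_{\rm sc}=\Theta(\min\{T,K+W\log(e\kappa)\})$.

At the standard learning rate we also obtain the leading constant.

**Proposition 5.2.** Suppose that Assumption 3.2 holds with $\eta=1/M$. Let $\alpha>\bar\rho$ and $\kappa_\alpha=1/(1-\bar\rho/\alpha)$. Then EMA satisfies

$$\frac{2+\log\kappa}{\log(1/\alpha)}-1\le\sup_TN_{\rm sc}\le\frac{2+\log\kappa_\alpha}{\log(1/\alpha)}+1.$$

In particular, $\sup_TN_{\rm sc}\sim(2+\log\kappa)/(1-\alpha)$ as $\alpha\to1$.

**Comparison with tail averaging.** Let $\eta=1/M$, and call $W_{\rm eff}=(\sum_tw_t)^2/\sum_tw_t^2$ the effective window. It is the factor by which the average reduces the variance of independent errors. Since $w\in\mathcal G$, every scheme has $N_{\rm sc}\ge W_{\rm eff}$.

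The last iterate has $N_{\rm sc}\le(1+\bar\rho)/(1-\bar\rho)=2\kappa-1$ (Bok et al., 2024). Composing this with $W-1$ further steps shows that tail averaging has $N_{\rm sc}\le W_{\rm eff}+2\kappa-2$, which is optimal up to the additive term. For EMA, $W_{\rm eff}\to(1+\alpha)/(1-\alpha)$ as $T\to\infty$. *For long windows, EMA therefore needs $1+\frac12\log\kappa$ times the noise variance of a tail average with the same effective window.*

**Comparison with quadratic losses.** Quadratic losses with finite gradient sensitivity share a Hessian. Each eigendirection then has a constant slope $\rho$ in (2). For EMA, summing geometric series gives

$$\lim_{T\to\infty}\frac{(\sum_tg_t)^2}{\sum_tg_t^2}=\frac{(1+\alpha)(1+\rho)(1-\alpha\rho)}{(1-\alpha)(1-\rho)(1+\alpha\rho)}\le2(W+K).$$

*A calculation on quadratic losses therefore misses the factor $\log\kappa$.*

## 6 Extension to Mini-Batch SGD

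Replace $F$ in step $t$ of (1) by the average loss over a fresh, hidden, uniformly random batch of size $b<n$. Let $\varepsilon_q$ be the supremum, over instances and adjacent datasets, of the Rényi divergence $D_q$ between the outputs.

**Theorem 6.1.** There is an absolute constant $c>0$ such that the following holds for every integer $q$ with $2\le q\le c\,b\sigma/L$.

(a) Under Assumptions 3.2 and 3.4,

$$\tfrac1{80}q\mu_0^2\min\{T,K+k^*\}\le\varepsilon_q\le Cq\mu_0^2\min\{T,K+k^*+n/b\}.$$

(b) Under Assumption 3.3, if all weights are nonzero, then $\frac12q\mu_0^2T\le\varepsilon_q\le Cq\mu_0^2T$.

The proof is in Appendix B.4. The bounds in (a) match whenever $K+k^*$ is at least one epoch. An upper limit on $q$ is usual in bounds that use amplification by sampling.

## 7 Overview of Proof Techniques

Suppose that $y_0=0$ and $y_t=\rho_{t-1}y_{t-1}+\zeta_t$. With $g$ as in (2), summation by parts gives

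$$\sum_{t=1}^Tw_ty_t=\sum_{t=1}^T(g_t-\rho_tg_{t+1})y_t=\sum_{t=1}^Tg_t\zeta_t.\tag{3}$$

If the $\zeta_t$ are independent $\mathcal N(0,\tau^2)$ on one dataset and $\mathcal N(s,\tau^2)$ on the other, the two averages are Gaussian. Their means are $\mu_0\sum_tg_t/\|g\|$ standard deviations apart. A fixed loss can produce any sequence of slopes, because the position of the iterate tells it the time. This gives $N_{\rm sc}\ge\Gamma$.

For the upper bound, we shift the noise of one run so that the two *averages* coincide. Making the iterates meet is not enough, since the earlier gaps remain in the average. The gap must overshoot and cancel them. The difficulty is that the effect of a shift depends on curvature that the run has not yet encountered, and this curvature may rotate the gap.

We give step $t$ a shift budget proportional to $g_t$, where $g$ attains $\Gamma$. The optimality conditions produce a sequence $r_t$ with $\sum_tw_tr_t=0$. Monotone weights force it to change sign at most once. While $r_t\ge0$, it bounds the size of the gap. Afterwards it prescribes the overshoot, and the budget suffices for every curvature.

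For Theorem 4.3, we build a simplex on which each step lands on a new vertex. That vertex occupies its own coordinate, and its label records the noisy gradient. Different iterates then never mix in the average, and the adversary can add up their labels without the weights.

## 8 Conclusion

We determined when averaging preserves privacy amplification by iteration. For unconstrained strongly convex losses it does, at a cost given by a formula in the weights. Under projections, every iterate with nonzero weight can be charged in full, unless the output is perturbed. In the strongly convex setting, three refinements remain open: the exact constant for $\eta<1/M$, non-monotone weights, and whether the term $n/b$ in Theorem 6.1 is needed.

# Appendix

## A Additional Notations and Standard Facts

Fix adjacent datasets $S,S'$ with average losses $F,F'$. Let $\phi=\mathrm{id}-\eta\nabla F$ and $\phi'=\mathrm{id}-\eta\nabla F'$, so that $\|\phi(x)-\phi'(x)\|\le s$. Both maps are $\bar\rho$-Lipschitz under Assumption 3.2 and $1$-Lipschitz under Assumption 3.3. For any convex $M$-smooth $f$, the map $x\mapsto Mx-\nabla f(x)$ is $M$-Lipschitz.

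**Paired runs.** Given vectors $v_1,\dots,v_T$ and *shifts* $u_t=u_t(v_1,\dots,v_{t-1})$, set $x_0'=x_0$ and

$$x_t=\Pi_{\mathcal C}(\phi(x_{t-1})+v_t),\qquad x_t'=\Pi_{\mathcal C}(\phi'(x_{t-1}')+v_t+u_t).\tag{4}$$

Write $\delta_t=x_t'-x_t$ and $a_t=\phi'(x_{t-1}')-\phi(x_{t-1})$. Then $\|\delta_t\|\le\|a_t+u_t\|$, and $\delta_t=a_t+u_t$ when $\mathcal C=\mathbb R^d$. To *shorten by $\lambda$* means to take $u_t$ opposite to $a_t$ with length $\min\{\lambda,\|a_t\|\}$. This gives $\|\delta_t\|\le(\|a_t\|-\lambda)_+$.

**Composition.** Consider two laws of a random sequence. If the conditional laws of its $t$-th entry, given any common past, have trade-off function at least $G_{\mu_t}$, then the joint laws have trade-off function at least $G_\mu$, where $\mu^2=\sum_t\mu_t^2$ (Dong et al., 2022). Uniform bounds on conditional Rényi divergences add in the same way (Mironov, 2017). Post-processing preserves both kinds of bounds.

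**Rényi divergence.** We have $D_q(\mathcal N(u,\tau^2I)\,\|\,\mathcal N(0,\tau^2I))=q\|u\|^2/(2\tau^2)$. The divergence is nondecreasing in $q$ and jointly lower semicontinuous under weak convergence (van Erven and Harremoës, 2014). For $q\ge2$, the weak triangle inequality (Mironov, 2017) gives

$$D_q(P_1\|P_3)\le\tfrac32D_{2q}(P_1\|P_2)+D_{2q}(P_2\|P_3).\tag{5}$$

**Gaussian estimates.** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $y\ge0$ with probability at most $e^{-y^2/2}$. The expected maximum of $\ell\ge2$ independent standard normals is $\Theta(\sqrt{\log\ell})$, and it increases by less than $1$ when $\ell$ increases by $1$. The standard normal density at $y$ is at most $(1+(y)_+)(1-\Phi(y))$.

## B Proof of Main Results

The lemmas stated here are proved in Appendix D.

### B.1 Proof of Theorem 4.1

**Lemma B.1.** Suppose there are constants $c_1,\dots,c_{T+1}$ such that, for every sequence $(v_t)$, the paired runs (4) satisfy $\|u_t\|\le sc_t$ for $t\in[T]$ and $\|\sum_tw_t\delta_t\|\le\mu_0\nu c_{T+1}$. Then the laws of $\bar x+\mathcal N(0,\nu^2I)$ on $S$ and $S'$ have trade-off function at least $G_{\mu_0\|c\|}$. This includes the case $\nu=c_{T+1}=0$.

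**Lemma B.2.** Let $\rho_0,\dots,\rho_{T-1}\in[\underline\rho,\bar\rho]$ and $R>0$. There are an $m$-strongly convex, $M$-smooth $f:\mathbb R\to\mathbb R$ and points $z_0,\dots,z_T$ such that

$$(\mathrm{id}-\eta\nabla f)(z_t+y)=z_{t+1}+\rho_ty\qquad\text{for }|y|\le R\text{ and }0\le t<T.$$

**Lemma B.3.** Let $\underline\rho=0$, and let Assumption 3.4 hold. Let $g$ attain $\Gamma(w)$, and define

$$c_t=g_t\frac{\sum_jg_j}{\sum_jg_j^2},\qquad r_0=0,\qquad r_t=\bar\rho\,(r_{t-1})_++1-c_t.$$

Then $\sum_tc_t^2=\Gamma(w)$ and $\sum_tw_tr_t=0$. Moreover, there is $t_*\in[T+1]$ such that $r_t\ge0$ for $t<t_*$, and $r_t$ is negative and nonincreasing for $t_*\le t\le T$.

*Proof of the lower bound.* Let $g$ attain $\Gamma(w)$, and apply Lemma B.2 to its slopes, with $\rho_0=\bar\rho$. Start at $x_0=z_0$. Let $S$ consist of $n$ copies of $f$, and let $S'$ replace one of them by $f(x)-Lx$.

Until it leaves $[-R,R]$, the sequence $x_t-z_t$ equals the solution of $y_t=\rho_{t-1}y_{t-1}+\zeta_t$. Here the $\zeta_t$ are independent, with law $\mathcal N(0,\tau^2)$ on $S$ and $\mathcal N(s,\tau^2)$ on $S'$. The law of $(y_t)$ does not depend on $R$, so the probability of leaving tends to zero as $R\to\infty$.

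By (3), the laws of $(\bar x-\sum_tw_tz_t)/(\tau\|g\|)$ converge in total variation to $\mathcal N(0,1)$ and $\mathcal N(\mu_0\sqrt\Gamma,1)$. Hence the infimum of the trade-off functions is at most $G_{\mu_0\sqrt\Gamma}$, and $N_{\rm sc}\ge\Gamma$.

*Proof of the upper bound.* Let $\eta=1/M$, and take $c_t,r_t,t_*$ from Lemma B.3. By Lemma B.1, it suffices to find shifts with $\|u_t\|\le sc_t$ and $\sum_tw_t\delta_t=0$.

For $t<t_*$, shorten by $sc_t$. For any $t\le\min\{t_*,T\}$, the bound $\|\delta_{t-1}\|\le sr_{t-1}$ implies

$$\|a_t\|\le s(\bar\rho r_{t-1}+1)=s(r_t+c_t).\tag{6}$$

By induction, $\|\delta_t\|\le sr_t$ for all $t<t_*$. If $t_*=T+1$, then $\|\sum_tw_t\delta_t\|\le s\sum_tw_tr_t=0$, and we are done.

Otherwise, define

$$e=-\frac{\sum_{t<t_*}w_t\delta_t}{\sum_{t\ge t_*}w_t|r_t|}.$$

The denominator is positive and equals $\sum_{t<t_*}w_tr_t$, so $\|e\|\le s$. For $t\ge t_*$, choose $u_t=|r_t|e-a_t$, which depends only on the past. Then $\delta_t=|r_t|e$, and therefore $\sum_tw_t\delta_t=0$.

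It remains to check the budgets. At $t=t_*$, (6) gives $\|u_t\|\le s|r_t|+s(r_t+c_t)=sc_t$. For $t>t_*$,

$$u_t=(|r_t|-|r_{t-1}|)e+\eta\big(\nabla F(x_{t-1}')-\nabla F(x_{t-1})\big)+(\phi-\phi')(x_{t-1}').$$

Since $|r_t|\ge|r_{t-1}|$, $\eta M=1$ and $r_t=1-c_t$, we obtain

$$\|u_t\|\le s(|r_t|-|r_{t-1}|)+s|r_{t-1}|+s=sc_t.\qquad\blacksquare$$

### B.2 Proof of Theorem 4.2

**Lemma B.4.** Let Assumptions 3.2 and 3.4 hold. Let $h=\lceil K\rceil$, $k\ge1$, $t_1=T-k$ and $t_0=t_1-h\ge0$. Suppose that two runs satisfy $\|\delta_t\|\le sr_t$ for $t\le t_0$, and that for $t>t_0$ they follow

$$x_t=\phi_t(x_{t-1})+v_t,\qquad x_t'=\phi_t(x_{t-1}')+v_t+u_t,$$

where $\phi_t=\mathrm{id}-\eta\nabla F_t$ for an $m$-strongly convex, $M$-smooth $F_t$. Put $r_t=\bar\rho^{\,t-t_0}r_{t_0}$ for $t_0<t\le t_1$, and $E=\sum_{t\le t_1}w_tr_t$. Then there are shifts with $\sum_tw_t\delta_t=0$ and $\|u_t\|\le sc_t$, where the $c_t$ depend on the runs only through $(r_t)$, and

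$$\sum_{t>t_0}c_t^2\le\frac{r_{t_0}^2}h+\frac{4E^2}{Q_k}.$$

**Lemma B.5.** Under Assumptions 3.2 and 3.4, $\Gamma(w)\ge\min\{T,K\}/4$. Moreover, $\Gamma(w)\ge k/20$ for every integer $k$ with $2K\le k<k^*$.

*Proof of Theorem 4.2.* Let $k=k^*$, and note that $h\le2K$. If $h+k>T$, the upper bound follows from $N_{\rm sc}\le T$.

Otherwise, use no shifts up to time $t_0$. Then $\|\delta_t\|\le sK$, so we may take $r_t=K$ for $t\le t_0$, and $E\le KA_k$. After $t_0$, use the shifts of Lemma B.4 with $\phi_t=\phi$, plus the correction $(\phi-\phi')(x_{t-1}')$, whose norm is at most $s$. Lemma B.1 and the definition of $k^*$ give

$$\sqrt{N_{\rm sc}}\le\sqrt{h+k}+\sqrt{K^2/h+4k}\le3\sqrt{h+k}.$$

Together with $N_{\rm sc}\le T$, this proves the upper bound.

For the lower bound, suppose first that $k^*-1\ge2K$. Then $K+k^*\le2(k^*-1)$, and Lemma B.5 gives $\Gamma\ge(K+k^*)/40$. Otherwise $K+k^*\le4K$, and Lemma B.5 gives $\Gamma\ge\min\{T,K+k^*\}/16$. $\blacksquare$

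### B.3 Proof of Theorems 4.3 and 4.4

Number the coordinates of $\mathbb R^{1+d}$ by $0,\dots,d$, with basis vectors $\mathbf e_0,\dots,\mathbf e_d$.

**Lemma B.6.** Fix $a_0>0$. For every sufficiently small $\epsilon>0$ there are an integer $d$ with $\log d\le\epsilon^{-13}$, a simplex $\mathcal C_\epsilon\subset\mathbb R^{1+d}$ of diameter at most $\epsilon$ with vertices $V_1,\dots,V_d$, real labels $\xi_1,\dots,\xi_d$, a map $\iota:\mathbb R^{1+d}\to[d]$ and a set $\mathcal Y\subset\mathbb R^{1+d}$ with the following properties.

1. Coordinate $i$ of $V_i$ is at least $\epsilon^{19}$, and its other coordinates in $[d]$ are zero.
2. If $y\in\mathcal Y$ and $x\in\mathcal C_\epsilon$, then $\Pi_{\mathcal C_\epsilon}(x+y)=V_{\iota(y)}$ and $|\xi_{\iota(y)}-y_0|\le\epsilon$.
3. If $Y\sim\mathcal N(a\mathbf e_0,I)$ with $|a|\le a_0$, then $\mathbb P(Y\notin\mathcal Y)\le\epsilon$, and $\mathbb P(\iota(Y)=i)\le\epsilon$ for every $i$.

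Both lower bounds use the same instance. Take $a_0=\mu_0$ and $\mathcal C=\tau\mathcal C_\epsilon$, with $\tau\epsilon\le D$. All losses in $S$ are zero, and $S'$ replaces one of them by $-L\langle\mathbf e_0,x\rangle$. Then $x_t=\Pi_{\mathcal C}(x_{t-1}+\tau Y_t)$, where the $Y_t$ are independent, with law $\mathcal N(0,I)$ on $S$ and $\mathcal N(\mu_0\mathbf e_0,I)$ on $S'$.

Call step $t$ *clean* if $Y_t\in\mathcal Y$ and $\iota(Y_t)\ne\iota(Y_j)$ for all $j<t$. Given the past, a step fails to be clean with probability at most $T\epsilon$.

*Proof of Theorem 4.3.* Let $k$ weights be nonzero. With probability at least $1-T^2\epsilon$, all steps are clean. In that case, the nonzero coordinates of $\bar x$ in $[d]$ are exactly the $\iota(Y_t)$ with $w_t\ne0$. Therefore

$$\Big|\sum_{i\in[d]:\,\bar x_i\ne0}\xi_i-\sum_{t:\,w_t\ne0}Y_{t,0}\Big|\le k\epsilon.$$

The first sum is a function of $\bar x$. As $\epsilon\to0$, it converges in law to $\mathcal N(0,k)$ on $S$ and to $\mathcal N(k\mu_0,k)$ on $S'$. Threshold tests then rule out $\mu$-GDP for every $\mu<\mu_0\sqrt k$. $\blacksquare$

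*Proof of the upper bound in Theorem 4.4.* We adapt the diameter argument of Altschuler and Talwar (2022). Let $h=\lceil D/s\rceil$. If $h+k>T$, composition suffices.

Otherwise, use no shifts up to time $T-k-h$, and shorten by $2s$ in each of the next $h$ steps. Since $\|a_t\|\le\|\delta_{t-1}\|+s$, these steps satisfy $\|\delta_t\|\le(\|\delta_{t-1}\|-s)_+$. Every gap is at most $D$, so $\delta_{T-k}=0$. In the last $k$ steps take $u_t=-a_t$, which has norm at most $s$ and keeps the gap at zero. Then $\|\sum_tw_t\delta_t\|\le DA_k$, and Lemma B.1 gives the first bound.

For EMA we have $A_k\le\alpha^k$. Take the least $k\ge0$ with $D\alpha^k\le\mu_0\nu$, and use composition if this $k$ exceeds $T$.

*Proof of the lower bound in Theorem 4.4.* Fix a small $\gamma>0$. Let $\chi$ clip its argument to $[-\gamma^{-1/2},\gamma^{-1/2}]$, and let $\theta=\mathbb E\chi(G+\mu_0)$. Since $\theta\to\mu_0$ as $\gamma\to0$, we may assume $\theta>4\sqrt\gamma$. Set

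$$T=\Big\lfloor(1-\gamma)\frac{\log(1/\nu)}{\log(1/\alpha)}\Big\rfloor,\qquad\epsilon=T^{-3},\qquad\lambda=\tfrac12\tau\epsilon^{19}w_1.$$

Call a coordinate in $[d]$ *marked* if the noisy output exceeds $\lambda$ there. We discard two events.

- *Some coordinate of the output noise has absolute value at least $\lambda$.* Since $w_1\ge(1-\alpha)\nu^{1-\gamma}$, the ratio $\lambda/\nu$ grows exponentially in $T$, while $\log d\le T^{39}$. This event has probability $e^{-\omega(T)}$.
- *More than $\gamma T$ steps are not clean.* This has probability at most $2^TT^{-2\gamma T}=e^{-\omega(T)}$.

All iterates are nonnegative in the coordinates $[d]$. Outside the first event, every clean step $t$ therefore marks $\iota(Y_t)$.

Let $\mathcal E$ be the event that exactly $T$ coordinates are marked and $\sum_{i\text{ marked}}\chi(\xi_i)\ge(\theta-\gamma)T$. All steps are clean with probability at least $1-1/T$. By the law of large numbers, $\mathbb P_{S'}(\mathcal E)\to1$.

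Now work on $S$, in $\mathcal E$ and outside the discarded events. Match each clean step with its marked coordinate. Equally many steps and marked coordinates remain, at most $\gamma T$ of each. For large $T$, this gives

$$\sum_t\chi(Y_{t,0})\ge(\theta-\gamma-\epsilon-2\sqrt\gamma)T\ge(\theta-4\sqrt\gamma)T.$$

The left side has mean zero and is $\sqrt T$-Lipschitz in $(Y_{t,0})_t$. Hence

$$\mathbb P_S(\mathcal E)\le e^{-T(\theta-4\sqrt\gamma)^2/2}+e^{-\omega(T)}.$$

Under $\mu$-GDP, $\mathbb P_{S'}(\mathcal E)\ge1/2$ forces $\mathbb P_S(\mathcal E)\ge\Phi(-\mu)$. Since $\log\Phi(-\mu)\sim-\mu^2/2$, we get $\mu^2\ge(1-o(1))T(\theta-4\sqrt\gamma)^2$. Let $\nu\to0$, and then $\gamma\to0$. $\blacksquare$

### B.4 Proof of Theorem 6.1

Let $p=b/n$, so that $\mu_0/p=L/(b\sigma)$. Write $P_e=(1-p)\mathcal N(0,\tau^2I)+p\,\mathcal N(e,\tau^2I)$, and let $P_e-u$ be its translate by $-u$.

**Lemma B.7.** If $\|e\|,\|e'\|\le s/p$ and $2\le q\le b\sigma/(4L)$, then $D_q(P_e\,\|\,P_{e'}-u)\le Cq(s^2+\|u\|^2)/\tau^2$ for every $u$.

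**Lemma B.8.** Let the $I_j$ be independent Bernoulli$(p)$ variables, let $\sum_j\beta_j^2\le1$, and let $U=\sum_j\beta_j(I_j-p)$. Then $\mathbb Ee^{\lambda U^2}\le1+Cp\lambda$ for $0\le\lambda\le1$.

*Proof of the lower bounds.* Use the instances of Theorems 4.1 and 4.3, the latter with $a_0=\mu_0/p$. On $S'$, the drift at step $t$ is now $sI_t/p$, where $I_t$ indicates that the changed record is sampled. The normalized statistics converge in law to $G$ on $S$ and to $G+X$ on $S'$, where

$$X=\frac{\mu_0}{p\|g\|}\sum_tg_tI_t$$

is independent of $G$. Here $g$ attains $\Gamma$ in (a) and is the all-ones vector in (b).

Let $X_1,\dots,X_q$ be independent copies of $X$. Expanding the $q$-th power of the likelihood ratio and applying Jensen's inequality gives

$$e^{(q-1)D_q(G+X\|G)}=\mathbb E\exp\Big(\sum_{i<j}X_iX_j\Big)\ge\exp\Big(\tbinom q2(\mathbb EX)^2\Big).$$

Lower semicontinuity yields $\varepsilon_q\ge q\mu_0^2\Gamma/2$ in (a) and $\varepsilon_q\ge q\mu_0^2T/2$ in (b). Theorem 4.2 completes (a).

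*Proof of the upper bounds.* Let $i$ be the changed index. To generate batch $t$, draw a uniform $b$-subset $B_t$ of $[n]\setminus\{i\}$ and a uniform $j_t\in B_t$. Then replace $j_t$ by $i$ if an independent Bernoulli$(p)$ variable $I_t$ equals one.

Condition on all $(B_t,j_t)$, and let $\phi_t$ be the gradient map of $B_t$. It is the same for both datasets. Before projection, a step from $x$ equals $\phi_t(x)$ plus a vector with law $P_e$, where $e$ depends on $x$ and the dataset and satisfies $\|e\|\le s/p$. Lemma B.7 with $u=0$ and composition give $\varepsilon_q\le Cq\mu_0^2T$ in both settings.

For (a), let $k=2k^*$ and $h=\lceil K\rceil$. We may assume $t_0=T-k-h\ge0$, since otherwise the previous bound suffices. Condition also on $(I_t,Z_t)_{t\le t_0}$, and use these values in both runs. Then $\|\delta_t\|\le sr_t$ for $t\le t_0$, where

$$r_t=\sum_{j\le t}\bar\rho^{\,t-j}I_j/p.$$

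After $t_0$, pair the runs as in Lemma B.4. If each $v_t$ has the conditional law $P_e$ belonging to $S$ and $x_{t-1}$, then $(x_t)$ is the run on $S$. If it has the conditional law $P_{e'}-u_t$, with $e'$ belonging to $S'$ and $x_{t-1}'$, then $(x_t')$ is the run on $S'$. The two averages are the same function of $(v_t)$. By Lemma B.7 and composition, the conditional divergence is at most

$$Cq\mu_0^2(h+k+R_1^2+R_2^2),\qquad R_1=r_{t_0}/\sqrt h,\quad R_2=E/\sqrt{Q_k}.$$

Both $R_1$ and $R_2$ have the form $\sum_{j\le t_0}\beta_jI_j/p$ with $\beta_j\ge0$.

- For $R_1$, we have $\sum_j\beta_j\le\sqrt K$ and $\sum_j\beta_j^2\le1$.
- For $R_2$, we have $\beta_j=Q_k^{-1/2}\sum_{t=j}^{T-k}w_t\bar\rho^{\,t-j}$. Thus $\sum_j\beta_j\le KA_{k^*}/\sqrt{Q_{k^*}}\le\sqrt{k^*}$. Monotonicity gives $w_{T-k}\le A_{k^*}/k^*$, so $\max_j\beta_j\le1/\sqrt{k^*}$, and again $\sum_j\beta_j^2\le1$.

It follows that $R_1^2+R_2^2\le2(K+k^*)+2(U_1^2+U_2^2)/p^2$, with $U_1,U_2$ as in Lemma B.8. The conditioning variables have the same law on both datasets, so

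$$e^{(q-1)\varepsilon_q}\le e^{Cq^2\mu_0^2(K+k^*)}\;\mathbb E\exp\big(C(q\mu_0/p)^2(U_1^2+U_2^2)\big).$$

We have $q\mu_0/p\le c$. For small $c$, the Cauchy–Schwarz inequality and Lemma B.8 bound the expectation by $1+Cq^2\mu_0^2/p$. Taking logarithms finishes the proof. $\blacksquare$

## C Proof of the Results in Section 5

We use the elementary bound

$$\sum_{j<t}\rho^j\ge\tfrac12\min\{t,1/(1-\rho)\}\qquad(0\le\rho<1),\tag{7}$$

which follows from $\rho^t\le e^{-t(1-\rho)}$.

*Proof of Corollary 5.1.* Rescale so that $w_T=1$, and let $K_0=1/(\eta M)=K/\kappa$. Then $\underline g_t\le K_0$, so $Q_k\le kK_0^2$. The definition of $k^*$ therefore implies

$$\kappa A_{k^*}\le k^*.\tag{8}$$

For tail averaging, $A_k=(W-k)_+$. Hence $W/2\le k^*\le W$, and Theorem 4.2 applies.

For EMA, $A_k\le We^{-k/W}$. If $\lceil W\rceil+\lceil K_0\rceil\le k\le T$, the Cauchy–Schwarz inequality and (7) give

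$$\sqrt{kQ_k}\ge\sum_{t>T-k}\underline g_t\ge\Big(\sum_{i<\lceil W\rceil}\alpha^i\Big)\Big(\sum_{j<\lceil K_0\rceil}\underline\rho^{\,j}\Big)\ge\frac{WK_0}4.$$

This is at least $KA_k$ once $k\ge W\log(4\kappa)$. Thus $k^*=O(K+W\log(e\kappa))$.

It remains to show that $K+k^*=\Omega(\min\{T,W\log(e\kappa)\})$. This is clear if $k^*\ge T/2$. It is also clear if $\alpha<1/2$, because then $W\log(e\kappa)\le2\kappa\le2K$. In the remaining case, (8) has two consequences.

- Since $A_{k^*}\ge k^*\alpha^{2k^*}$, we have $\alpha^{2k^*}\le1/\kappa$. As $\log(1/\alpha)\le2/W$, this gives $k^*\ge\frac14W\log\kappa$.
- Since $\sum_tw_t\le k^*+A_{k^*}\le2k^*$, (7) gives $k^*\ge\frac14\min\{T,W\}$.

Together they prove the claim. $\blacksquare$

*Proof of Proposition 5.2.* Rescale so that $w_{T-j}=\alpha^j$. For $a\ge1$ and $y>0$, let

$$\psi_a(y)=\big(1-\operatorname{dist}(1,[y,ay])^2\big)_+.$$

This function is unimodal with maximum $1$. Integrating over $(0,1/a]$, $[1/a,1]$ and $[1,2]$ gives $\int_0^\infty\psi_a(y)\,dy/y=\frac32+\log a+\frac12$. Comparing the sum of a unimodal function with its integral, we get, for every $\lambda>0$,

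$$\Big|\sum_{j\in\mathbb Z}\psi_a(\lambda\alpha^j)-\frac{2+\log a}{\log(1/\alpha)}\Big|\le1.\tag{9}$$

By Theorem 4.1,

$$N_{\rm sc}=\max_{g\in\mathcal G}\ \max_{\lambda>0}\ \sum_t\big(1-(1-\lambda g_t)^2\big).$$

Every $g\in\mathcal G$ satisfies $\alpha^j\le g_{T-j}\le\kappa_\alpha\alpha^j$. Thus (9) with $a=\kappa_\alpha$ gives the upper bound.

For the lower bound, let $g_{T-j}$ be the point of $[\alpha^j,\kappa\alpha^j]$ nearest to $1/2$. Then $g_T=w_T$. For $t<T$ we have $g_t\le g_{t+1}$ and $(1-\bar\rho)g_t\le w_t\le g_t$, so $g\in\mathcal G$. With $\lambda=2$, the sum equals $\sum_{0\le j<T}\psi_\kappa(2\alpha^j)$. The terms with $j<0$ in (9) vanish, so letting $T\to\infty$ completes the proof. $\blacksquare$

## D Proof of Lemmas in Appendix B

### D.1 Proof of Lemma B.1

Consider two laws for $(v_1,\dots,v_{T+1})$. Under the first, the entries are independent, with $v_t\sim\mathcal N(0,\tau^2I)$ for $t\le T$ and $v_{T+1}\sim\mathcal N(0,\nu^2I)$. Under the second, the conditional laws given the past are $\mathcal N(-u_t,\tau^2I)$ for $t\le T$ and $\mathcal N(\sum_tw_t\delta_t,\nu^2I)$ for $t=T+1$.

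Under the first law, $(x_t)$ is the run on $S$. Under the second, $(x_t')$ is the run on $S'$. Hence the single function $\sum_tw_tx_t+v_{T+1}$ has the output law on $S$ under the first and the output law on $S'$ under the second. The $t$-th conditional laws have trade-off function at least $G_{\mu_0c_t}$. Composition and post-processing finish the proof. $\blacksquare$

### D.2 Proof of Lemma B.2

If $\bar\rho=0$, take $f(x)=mx^2/2$ and $z_t=0$. Otherwise, set $\Delta_T=2R$ and

$$\Delta_t=2R+\frac{\Delta_{t+1}-R(\rho_{t-1}+\rho_t)}{\bar\rho}\qquad(t=T-1,\dots,1).$$

By induction, $\Delta_t\ge2R$. Put $z_T=0$ and $z_{t-1}=z_t+\Delta_t$. The intervals $(z_t-R,z_t+R)$ are then disjoint.

Let $\varphi$ be the continuous piecewise linear function with $\varphi(z_0)=z_1$, slope $\rho_t$ on the $t$-th interval for $0\le t<T$, and slope $\bar\rho$ elsewhere. For $1\le t<T$,

$$\varphi(z_{t-1})-\varphi(z_t)=R(\rho_{t-1}+\rho_t)+\bar\rho(\Delta_t-2R)=\Delta_{t+1}.$$

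By induction, $\varphi(z_t)=z_{t+1}$. Define $f$ by $\nabla f(x)=(x-\varphi(x))/\eta$. All slopes of $\nabla f$ lie in $[m,M]$. $\blacksquare$

### D.3 Proof of Lemma B.3

The definition of $c$ gives $\sum_tc_t^2=\Gamma$ and $\sum_tg_t(1-c_t)=0$. At $g$, the gradient of the ratio defining $\Gamma$ is a positive multiple of $(1-c_t)_t$. Since $\mathcal G$ is convex,

$$\sum_t\tilde g_t(1-c_t)\le0\qquad\text{for all }\tilde g\in\mathcal G.\tag{10}$$

Substituting $1-c_t=r_t-\bar\rho(r_{t-1})_+$ and summing by parts gives

$$\sum_t\tilde g_t(1-c_t)=\sum_tw_tr_t-\sum_t\Big[(w_t+\bar\rho\tilde g_{t+1}-\tilde g_t)(r_t)_++(\tilde g_t-w_t)(-r_t)_+\Big].\tag{11}$$

Each bracket is nonnegative on $\mathcal G$. All brackets vanish for the influence vector with slope $\bar\rho$ where $r_t\ge0$ and slope $0$ where $r_t<0$. By (10), $\sum_tw_tr_t\le0$.

Now take $\tilde g=g$, for which the left side of (11) is zero. It follows that $\sum_tw_tr_t=0$ and that every bracket vanishes. In particular, $r_t<0$ implies $g_t=w_t$.

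Suppose that $r_t<0$ and $t<T$. Then $g_{t+1}\ge w_{t+1}\ge w_t=g_t$, so $c_{t+1}\ge c_t$. Therefore

$$r_{t+1}=1-c_{t+1}\le1-c_t\le r_t.$$

Let $t_*$ be the first index with $r_t<0$, or $T+1$ if there is none. $\blacksquare$

### D.4 Proof of Lemma B.4

Here $a_t=\phi_t(x_{t-1}')-\phi_t(x_{t-1})$. For $t_0<t\le t_1$, shorten by $sc_t$ with $c_t=r_{t_0}/h$. Then

$$\|\delta_t\|\le(\bar\rho\|\delta_{t-1}\|-sr_{t_0}/h)_+.$$

Hence $\|\delta_t\|\le sr_t$ throughout, and $\delta_{t_1}=0$. These steps contribute $r_{t_0}^2/h$ to $\sum c_t^2$.

For the last $k$ steps, let $y_t=0$ for $t\le t_1$ and $y_t=\underline\rho\,y_{t-1}+\underline g_t$ for $t>t_1$. By (3), $\sum_tw_ty_t=Q_k$. Set

$$e=-Q_k^{-1}\sum_{t\le t_1}w_t\delta_t,\qquad u_t=y_te-a_t.$$

Then $\|e\|\le sE/Q_k$, $\delta_t=y_te$ for $t\ge t_1$, and $\sum_tw_t\delta_t=0$. Moreover,

$$u_t=\underline g_te-\eta\Big(M\delta_{t-1}-\big(\nabla F_t(x_{t-1}')-\nabla F_t(x_{t-1})\big)\Big).$$

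Thus $\|u_t\|\le sc_t$ with $c_t=(\underline g_t+\eta My_{t-1})E/Q_k$. Young's convolution inequality gives $\|y\|\le\sqrt{Q_k}/(\eta M)$. Therefore $\sum_{t>t_1}c_t^2\le4E^2/Q_k$. $\blacksquare$

### D.5 Proof of Lemma B.5

Write $H_j(\rho)=1+\rho+\dots+\rho^j$.

*First bound.* Normalize $\sum_tw_t=1$, and take all slopes equal to $\bar\rho$. Then $g_t\le1$, so $\Gamma\ge\sum_tg_t=\sum_tw_tH_{t-1}(\bar\rho)$. Both factors are nondecreasing in $t$. Chebyshev's sum inequality and (7) give

$$\Gamma\ge\frac1{2T}\sum_{t=1}^T\min\{t,K\}\ge\frac{\min\{T,K\}}4.$$

*Second bound.* Reverse time by writing $\omega_j=w_{T-j}$ and $\gamma_j=\underline g_{T-j}$ for $0\le j<T$. The $\omega_j$ are nonincreasing. Let $\theta=\sqrt{Q_k/k}$. Since $k<k^*$, we have $KA_k>k\theta$.

Set $\pi_{-1}=0$, and let $\pi_j$ be the point of $[\omega_j+\underline\rho\pi_{j-1},\,\omega_j+\bar\rho\pi_{j-1}]$ nearest to $\theta$. The time reversal of $\pi$ lies in $\mathcal G$. Induction gives

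$$\min\{\theta,H_j(\bar\rho)\omega_j\}\le\pi_j\le\gamma_j+\theta.\tag{12}$$

For the right inequality, use $\pi_j\le\max\{\theta,\omega_j+\underline\rho\pi_{j-1}\}$. For the left, use $\pi_j\ge\min\{\theta,\omega_j+\bar\rho\pi_{j-1}\}$, the bound $\omega_{j-1}\ge\omega_j$, and the fact that $\omega_j+\bar\rho\theta$ is a convex combination of $K\omega_j$ and $\theta$.

We first bound $\Sigma=\sum_j\pi_j$ from below. The set $J=\{j:k/2\le j+1\le k\}$ has at least $k/2$ elements. Since $k/2\ge K$, (7) and (12) give $\pi_j\ge\min\{\theta,K\omega_j/2\}$ whenever $j+1\ge k/2$. If $K\omega_k\ge2\theta$, then $\pi_j\ge\theta$ on $J$. Otherwise, $\sum_{j\ge k}\pi_j\ge KA_k/2$. In both cases,

$$\Sigma\ge k\theta/2.$$

We next bound $\|\pi\|$ from above. The ratio $\gamma_j/H_j(\underline\rho)$ is a weighted mean of $\omega_0,\dots,\omega_j$. It is also a convex combination of its previous value and $\omega_j$, so it is nonincreasing. By (7), $\gamma_j\le2\gamma_i$ for $i\in J$ and $j\ge k$. Some $i\in J$ has $\gamma_i^2\le2Q_k/k$, so $\gamma_j\le3\theta$ for $j\ge k$.

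By (12), $\pi_j\le\gamma_j\mathbf 1\{j<k\}+4\theta$. Multiplying by $\pi_j$ and summing gives $\|\pi\|^2\le\|\pi\|\sqrt{Q_k}+4\theta\Sigma$. Therefore

$$\|\pi\|^2\le Q_k+8\theta\Sigma\le10\theta\Sigma,\qquad\Gamma\ge\frac{\Sigma^2}{\|\pi\|^2}\ge\frac{\Sigma}{10\theta}\ge\frac k{20}.\qquad\blacksquare$$

### D.6 Proof of Lemma B.6

*Construction.* Let $R=1/\epsilon$ and $\Xi=(\epsilon/2)\mathbb Z\cap[-R,R]$, so that $|\Xi|\le5R^2$. Choose $\ell$ so that the expected maximum $H$ of $\ell$ independent standard normals lies in $[R^6,R^6+1]$. Let $d=\ell|\Xi|$, and assign each label in $\Xi$ to a group of $\ell$ indices. For small $\epsilon$, we have $\ell\ge R$ and $\log d\le R^{13}$. Define

$$\beta_i=\frac{R^2-\xi_i^2/2}{H}\in[\epsilon^4/4,\epsilon^4],\qquad\tilde V_i=\xi_i\mathbf e_0+\beta_i\mathbf e_i,\qquad V_i=\epsilon^{14}\tilde V_i.$$

Since $\|\tilde V_i-\tilde V_j\|^2\le5R^2$, the diameter bound holds, and so does property 1.

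Call $\langle y,\tilde V_i\rangle$ the score of $i$, and let $\iota(y)$ be the least index of maximal score. Let $\mathcal Y$ consist of all $y$ such that:

- (a) $|y_0|\le R-1$;
- (b) in every group, the largest $y_i$ is within $R$ of $H$;
- (c) the top score exceeds every other score by at least $5\epsilon^{12}$.

*Property 2.* Let $y\in\mathcal Y$, $i=\iota(y)$ and $x\in\mathcal C_\epsilon$. For every $j\ne i$,

$$\langle x+y-V_i,\tilde V_j-\tilde V_i\rangle\le5\epsilon^{14}R^2-5\epsilon^{12}=0.$$

This is the optimality condition for $\Pi_{\mathcal C_\epsilon}(x+y)=V_i$.

By (b), the best score in the group with label $\xi$ is within $R^3/H\le\epsilon^3$ of

$$\xi y_0+R^2-\xi^2/2=R^2+y_0^2/2-(\xi-y_0)^2/2.$$

By (a), some label is within $\epsilon/4$ of $y_0$. Hence $(\xi_i-y_0)^2\le\epsilon^2/16+4\epsilon^3\le\epsilon^2$.

*Property 3.* Indices in a group are exchangeable, so $\mathbb P(\iota(Y)=i)\le1/\ell\le\epsilon$. By Gaussian concentration, (a) or (b) fails with probability at most

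$$2e^{-(R-1-a_0)^2/2}+10R^2e^{-R^2/2}=o(\epsilon).$$

To handle (c), fix $i$ and condition on all coordinates except $Y_i$. Up to a null set, index $i$ wins exactly when $Y_i$ exceeds some threshold $\lambda_i$. If $i$ wins, (b) holds and (c) fails, then

$$\lambda_i\le Y_i\le\lambda_i+20\epsilon^8\qquad\text{and}\qquad Y_i\le H+R\le2R^6-1.$$

On this range the normal density is at most $2R^6(1-\Phi(\lambda_i))$. The conditional probability of the event is therefore at most $40\epsilon^2$ times the conditional probability that $i$ wins. Taking expectations and summing over $i$ gives $40\epsilon^2$. Thus $\mathbb P(Y\notin\mathcal Y)\le\epsilon$ for small $\epsilon$. $\blacksquare$

### D.7 Proof of Lemma B.7

Let $a=\|e\|/\tau\le L/(b\sigma)$. Under $P_0$, the likelihood ratio of $P_e$ is $\Lambda=1+p(e^X-1)$, where $X=aG-a^2/2$. It has mean one and lies between $1$ and $e^X$. For $1\le|r|\le b\sigma/L$, Taylor's theorem and $|e^X-1|\le|X|e^{|X|}$ give

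$$\mathbb E\Lambda^r\le1+r^2p^2\,\mathbb E\big[X^2e^{5|r||X|}\big]\le1+Cr^2p^2a^2\le1+Cr^2\mu_0^2.$$

The second inequality uses $|r|a\le1$. Hence $D_r(P_e\|P_0)$ and $D_r(P_0\|P_e)$ are at most $Cr\mu_0^2$ for $2\le r\le4q$, and the same holds for $e'$. Now apply (5) twice along the chain $P_e,\ P_0,\ P_0-u,\ P_{e'}-u$. $\blacksquare$

### D.8 Proof of Lemma B.8

Let $\psi(y)=\log\mathbb Ee^{yU}\ge0$. Hoeffding's lemma gives $\psi(y)\le y^2/8$. A second-order Taylor bound on each factor gives $\psi(y)\le\frac12py^2e^{|y|}$. Therefore

$$e^{\psi(y)}-1\le\psi(y)e^{\psi(y)}\le\tfrac12py^2e^{|y|+y^2/8}.$$

Taking $y=\sqrt{2\lambda}\,G$ with $G$ independent of $U$, we conclude that

$$\mathbb Ee^{\lambda U^2}=\mathbb Ee^{\psi(\sqrt{2\lambda}G)}\le1+p\lambda\,\mathbb E\big[G^2e^{\sqrt2|G|+G^2/4}\big]\le1+Cp\lambda.\qquad\blacksquare$$

## References

- Altschuler, J. M. and Talwar, K. (2022). Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*. arXiv:2205.13710.
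- Annamalai, M. S. M. S. (2024). It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496.
- Arnaudon, M., Thalmaier, A. and Wang, F.-Y. (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bulletin des Sciences Mathématiques*.
- Balle, B., Barthe, G., Gaboardi, M. and Geumlek, J. (2019). Privacy amplification by mixing and diffusion mechanisms. *NeurIPS*. arXiv:1905.12264.
- Bok, J., Su, W. and Altschuler, J. M. (2024). Shifted interpolation for differential privacy. *ICML*. arXiv:2403.00278.
- Chourasia, R., Ye, J. and Shokri, R. (2021). Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*.
- De, S., Berrada, L., Hayes, J., Smith, S. L. and Balle, B. (2022). Unlocking high-accuracy differentially private image classification through scale. arXiv:2204.13650.
- Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. *Journal of the Royal Statistical Society, Series B*.
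- van Erven, T. and Harremoës, P. (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*.
- Feldman, V., Koren, T. and Talwar, K. (2020). Private stochastic convex optimization: Optimal rates in linear time. *STOC*. arXiv:2005.04763.
- Feldman, V., Mironov, I., Talwar, K. and Thakurta, A. (2018). Privacy amplification by iteration. *FOCS*. arXiv:1808.06651.
- Guillin, A. and Wang, F.-Y. (2012). Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *Journal of Differential Equations*.
- Li, X. and Gu, Q. (2025). Understanding SGD with exponential moving average: A case study in linear regression. arXiv:2502.14123.
- Mironov, I. (2017). Rényi differential privacy. *IEEE Computer Security Foundations Symposium*.
- Shejwalkar, V., Ganesh, A., Mathews, R., Thakkar, O. and Thakurta, A. (2022). Recycling scraps: Improving private learning by leveraging intermediate checkpoints. arXiv:2210.01864.
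- Ye, J. and Shokri, R. (2022). Differentially private learning needs hidden state (or much faster convergence). *NeurIPS*.
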